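\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Practical Partial Stability with a Uniformly Differentiable Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the theorem of Grushkovskaya and Zuyev which derives the practical partial asymptotic stability of a system with oscillating inputs from a Lyapunov function for its Lie bracket system. Under their assumptions on the system, a short proof is obtained by integrating by parts once, over a single period of the inputs. The Lyapunov function is required to have a bounded gradient and to be uniformly differentiable on its sublevel sets. This condition is used in the original proof, but it is missing from the printed statement. An analytic example in $\mathbb R^5$ shows that the statement is false without it.
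\end{abstract}

\section{Introduction}

Many extremum seeking algorithms use fast oscillating inputs to move a system along the Lie brackets of its vector fields. If the cost depends only on some of the state variables, the natural requirement is stability with respect to these variables, that is, partial stability (see, e.g.,~\cite{RO87}). Grushkovskaya and Zuyev~\cite{GZ19} introduced a practical version of this property. Their main result, \cite[Theorem~1]{GZ19}, derives it from a Lyapunov function for the Lie bracket system. The set to be stabilized need not be compact, and the vector fields need not be differentiable on it.

The proof in~\cite{GZ19}, which is the only one known to us, develops the technique of~\cite{GZE18} (see~\cite{GE26} for a recent use). It establishes that solutions are well defined over a period, expands them in a Volterra series, estimates five groups of double and triple integrals, and iterates from period to period, distinguishing cases by the distance to the target set. Related stability results have been obtained by approximating trajectories on finite intervals and then transferring stability~\cite{MA00,Durr13,Sut18}, by a second-order near-identity diffeomorphism~\cite{AP24}, and by passing to a neutral time-delay system with a Lyapunov--Krasovskii functional~\cite{ZF23}. These results do not directly cover the present setting, which provides neither compactness nor a uniform Lipschitz constant for the Lie bracket system.

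The purpose of this paper is to give a proof that needs none of these constructions. We draw a slowly decreasing barrier above the Lyapunov function and suppose that the two meet for a first time. Up to that time the solution stays where all the bounds hold, and during the preceding period it stays where the vector fields are smooth. One integration by parts shows that the Lyapunov function fell faster than the barrier over this period, which is impossible. The resulting inequality gives global existence, stability and attractivity together.

We also correct the statement. The original proof uses bounds on the gradient and on the Taylor remainder of the Lyapunov function over its sublevel sets. These bounds do not follow from the printed hypotheses, and we show that the theorem as printed is false. We therefore state them, in a weaker form, as condition~1.3) below. No other hypothesis is added, and the conclusion and the set of initial conditions are those of~\cite{GZ19}.

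The individual tools are known. Integration by parts is the classical way to extract Lie brackets from oscillating inputs~\cite{KJ87,Durr13}, and the one-period formula~\eqref{step}, which we reprove in this way, appears in~\cite{GZ19}. Increments of a Lyapunov function replace its derivative in~\cite{AP98,GZE18,GZ19}. Arguments at a first contact time are standard for delay equations~\cite{Raz56,Hal66}, and looking back over one period is also the starting point of~\cite{ZF23}. The simplification comes from combining these ideas, so that only one period has to be examined.

Section~1.1 fixes the notation. The theorem is stated in Section~2.1 and applied to extremum seeking in Section~2.2. Section~3 contains the counterexample. The proof of the theorem, in Appendix~A, does not depend on Sections~2.2 and~3.

\subsection{Notations and definitions}

We write $x=(y,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$. The class $\mathcal K$ consists of the continuous strictly increasing functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$, and $\alpha(\infty)$ means $\sup\alpha$. The derivative of a scalar or vector function $h$ in the direction of a vector field $f$ is denoted by $L_fh$, and $[f,g]=L_fg-L_gf$.

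Fix domains $D_1\subseteq\mathbb R^{n_1}$, $D_2\subseteq\mathbb R^{n_2}$ and a point $y^*\in D_1$. Put
$$
D=D_1\times D_2,\qquad D^*=\{y^*\}\times D_2,\qquad d={\rm dist}(y^*,\partial D_1)\in(0,\infty],
$$
and $D_0=\{(y,z):\|y-y^*\|\le\delta,\ z\in D_2\}$ for a given $\delta\in(0,d)$. Solutions are taken in $D$ and are maximally extended to the right. They need not be unique, and our statements apply to each of them.

\begin{definition}[cf.~\cite{GZ19}]\label{def}
For a system depending on $\varepsilon>0$, the set $D^*$ is \emph{practically uniformly $y$-asymptotically stable with initial conditions in $D_0$} if, for every $\rho>0$, there are $\delta'\in(0,\delta]$, $T\ge0$ and $\bar\varepsilon>0$ with the following property. For $\varepsilon\in(0,\bar\varepsilon)$ and $t_0\ge0$, every solution with $x(t_0)\in D_0$ exists on $[t_0,\infty)$ and satisfies $\|y(t)-y^*\|<\rho$
\begin{itemize}
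\item[$-$] for all $t\ge t_0$ if $\|y(t_0)-y^*\|<\delta'$ \emph{(stability)};
\item[$-$] for all $t\ge t_0+T$ in any case \emph{(attractivity)}.
\end{itemize}
\end{definition}

\section{Main results}

\subsection{Lie bracket systems \& partial stability}

Consider the system
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{i=1}^mf_i(x)u_i,\qquad u_i(t)=\frac1{\sqrt\varepsilon}\,w_i\Big(\frac t\varepsilon\Big),
\end{equation}
where the $w_i$ are continuous $1$-periodic functions with zero mean. Its Lie bracket system is $\dot{\bar x}=\bar f(\bar x)$, where
$$
\bar f=f_0+\sum_{1\le i<j\le m}\nu_{ij}[f_i,f_j],\qquad \nu_{ij}=\int_0^1\!\!\int_0^t w_j(t)w_i(s)\,ds\,dt.
$$

\begin{assumption}\label{as}
The vector fields and the solutions of~\eqref{sys} satisfy:
\begin{itemize}
\item[A1.1)] $f_0,\dots,f_m$ are of class $C^2$ on $D\setminus D^*$;
\item[A1.2)] for $0\le i,j,l\le m$, the functions $f_i$, $L_{f_j}f_i$, $L_{f_l}L_{f_j}f_i$ are continuous on $D$ and bounded on $\widetilde D_1\times D_2$ for each compact $\widetilde D_1\subset D_1$;
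\item[A1.3)] if $y(t)$ stays in a compact subset of $D_1$ on a bounded interval $[t_0,t_1)$, then $z(t)$ stays in a compact subset of $D_2$ on this interval.
\end{itemize}
\end{assumption}

This is Assumption~1 of~\cite{GZ19}, with the $z$-extendability condition A1.3) required only for bounded intervals and bounded $y(t)$.

\begin{theorem}\label{main}
Let Assumption~\ref{as} hold, and let $V\in C^1(D)$ and $\alpha_1,\alpha_2,\alpha_3\in\mathcal K$ satisfy:
\begin{itemize}
\item[1.1)] $\alpha_1(\|y-y^*\|)\le V(x)\le\alpha_2(\|y-y^*\|)$ in $D$;
\item[1.2)] $L_{\bar f}V(x)\le-\alpha_3(\|y-y^*\|)$ in $D$;
\item[1.3)] on each set $\Omega_c=\{x\in D:V(x)\le c\}$ with $0<c<\alpha_1(d)$, the gradient $\nabla V$ is bounded and, uniformly for $x,x'\in\Omega_c$,
$$
V(x')-V(x)=\nabla V(x)\cdot(x'-x)+o(\|x'-x\|)\quad\text{as }\|x'-x\|\to0.
$$
\end{itemize}
Let $\delta\in(0,d)$ be such that $\alpha_2(\delta)<\alpha_1(d)$. Then $D^*$ is practically uniformly $y$-asymptotically stable for~\eqref{sys} with initial conditions in $D_0$.

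More precisely, for every $\eta>0$ there are $\lambda,\bar\varepsilon>0$ such that, for $\varepsilon\in(0,\bar\varepsilon)$ and $t_0\ge0$, every solution with $x(t_0)\in D_0$ exists for all $t\ge t_0$ and satisfies
\begin{equation}\label{barrier}
V(x(t))<\beta(t):=\eta+\max\big\{V(x(t_0))-\lambda(t-t_0),\,0\big\}.
\end{equation}
\end{theorem}

The proof is given in Appendix~A.

\begin{remark}
Theorem~1 of~\cite{GZ19} is stated with $V\in C^2(D)$ and without~1.3). Its proof takes the suprema of the first and second derivatives of $V$ over $\Omega_{\alpha_2(\delta)}$ and treats them as finite; they enter the constants $\mu_1,\mu_2$ in~\cite[Appendix~A]{GZ19}. The second supremum is then used to bound the Taylor remainder of $V$. Thus that proof relies, for each admissible $\delta$, on a bounded gradient and a uniform remainder $O(\|x'-x\|^2)$. Condition~1.3) asks for the same with $o(\|x'-x\|)$. By Proposition~\ref{counter} below, it cannot be omitted.
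\end{remark}

The next two statements give cases in which~1.3) holds. The second is Corollary~2 of~\cite{GZ19}, which is therefore valid as printed.

\begin{corollary}
If $D_2$ is convex, condition~1.3) in Theorem~\ref{main} may be replaced by the requirement that $V\in C^2(D)$ have bounded first and second derivatives on each $\Omega_c$, $0<c<\alpha_1(d)$.
\end{corollary}
{\bf Proof.} Let $c<c'<\alpha_1(d)$, and let $\|\nabla V\|\le\mu$ on $\Omega_{c'}$. By~1.1) and convexity, the segment joining $x,x'\in\Omega_c$ lies in $D$. If $\mu\|x'-x\|<c'-c$, then $V$ cannot reach $c'$ on this segment. Hence the segment lies in $\Omega_{c'}$, and Taylor's formula gives~1.3). $\square$

\begin{corollary}
If $V$ is independent of $z$, then Theorem~\ref{main} holds without~1.3), and the boundedness in~A1.2) is needed only for the $y$-components.
\end{corollary}
{\bf Proof.} The gradient of $V$ is bounded and uniformly continuous on the compact ball $\|y-y^*\|\le\alpha_1^{-1}(c)$. So~1.3) holds with the remainder $o(\|y'-y\|)$. In Appendix~A it then suffices to take the $y$-components of all vector identities and estimates. $\square$

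\subsection{Application to extremum seeking systems}

For completeness, we state the corresponding form of \cite[Theorem~2]{GZ19}. Let a cost function $J$ and the fields $f_1,\dots,f_m$ be of class $C^1$ in $D$, and replace the inputs in~\eqref{sys} by
\begin{equation}\label{cont}
u_i=\frac1{\sqrt\varepsilon}\Big(g_i(J(x))\,w_i\Big(\frac t\varepsilon\Big)+g_{i+m}(J(x))\,w_{i+m}\Big(\frac t\varepsilon\Big)\Big).
\end{equation}
Here $w_1,\dots,w_{2m}$ are as in Section~2.1, with $\nu_{i,i+m}=1$ and all other $\nu_{ij}$, $i<j$, equal to zero. On an open set containing $J(D\setminus D^*)$, the functions $g_i,g_{i+m}$ are of class $C^1$ and satisfy $g_ig_{i+m}'-g_i'g_{i+m}=-\gamma_i$ with constants $\gamma_i>0$, as in~\cite{GZE18}. The closed-loop system has the form~\eqref{sys} with the $2m$ input fields $F_i=g_i(J)f_i$ and $F_{i+m}=g_{i+m}(J)f_i$.

\begin{theorem}
Suppose that the closed-loop system satisfies Assumption~\ref{as}, and that $V(x)=J(x)-J(y^*,z)$ satisfies 1.1)--1.3) with
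$$
\bar f=f_0-\sum_{i=1}^m\gamma_if_if_i^\top\nabla J.
$$
Then the conclusions of Theorem~\ref{main} hold for the system with controls~\eqref{cont}.
\end{theorem}
{\bf Proof.} The product rule gives $[F_i,F_{i+m}]=-\gamma_i(L_{f_i}J)f_i$ on $D\setminus D^*$, so $\bar f$ is the Lie bracket field there. On $D^*$ we have $\nabla V=0$ by~1.1), so~1.2) holds there for any field. Thus Theorem~\ref{main} applies. $\square$

\section{Example}

In this section, we show that conditions 1.1) and 1.2) alone are not sufficient. The idea is to place a chain of three equations between the input and $y$, so that the derivatives in~A1.2) do not detect a large input gain.

\begin{proposition}\label{counter}
Let $D_1=\mathbb R$, $D_2=\mathbb R^4$, $y^*=0$ and $m=1$. There are real analytic $f_0,f_1,w_1,V$ satisfying Assumption~\ref{as}, 1.1) and 1.2) with the following property. For every sufficiently small $\varepsilon>0$ there is a $z(0)$ such that $|y(t)|\to\infty$ whenever $y(0)\ne0$. In particular, both parts of Definition~\ref{def} fail for every $\delta>0$.
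\end{proposition}
{\bf Proof.} Put $w_1(s)=2\pi\cos2\pi s$ and
$$
a=\frac12\min_{\phi\in[0,2\pi]}\int_0^1\sin^2(\phi+\sin2\pi s)\,ds\in(0,1),\qquad K=2a^{-4}.
$$
Let $\kappa=1/(1+z_4^2)$ and $\theta_k=z_k/\kappa$, $k=1,2,3$. In the global analytic coordinates $(y,\theta_1,\theta_2,\theta_3,z_4)$, define the system by
\begin{equation}\label{ex}
\begin{aligned}
&\dot y=(K\sin^2\theta_1-1)y,\qquad \dot\theta_k=\sin^2\theta_{k+1}-\sin\theta_k\quad(k=1,2),\\
&\dot\theta_3=\kappa^{-1/2}u_1-\sin\theta_3,\qquad \dot z_4=0.
\end{aligned}
\end{equation}

\emph{Assumption~\ref{as}.} Condition A1.1) is clear. The components of the functions in~A1.2) are obtained by applying to $y,z_1,\dots,z_4$ products of one, two or three of the operators $L_{f_0}$ and $L_{f_1}=\kappa^{-1/2}\partial/\partial\theta_3$. Both operators annihilate $z_4$ and $\kappa$. A product with $l$ factors $L_{f_1}$ sends $z_k=\kappa\theta_k$ to $\kappa^{1-l/2}$ times a fixed trigonometric polynomial in $\theta$. This is bounded for $l\le2$ and vanishes for $l=3$. The functions $y$, $L_{f_0}y$, $L_{f_0}^2y$ do not depend on $\theta_3$, so the products containing $L_{f_1}$ annihilate $y$. The remaining products give $y$ times a trigonometric polynomial. This proves~A1.2).

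Every $z(t)$ is bounded, so A1.3) holds even on unbounded intervals. Indeed, for $k=1,2$ we have $\dot\theta_k\ge0$ when $\theta_k\in2\pi\mathbb Z$ and $\dot\theta_k\le0$ when $\theta_k\in\pi/2+2\pi\mathbb Z$, which traps $\theta_k$. The scalar equation for $\theta_3$ is invariant under $(t,\theta_3)\mapsto(t+\varepsilon/2,-\theta_3)$. The continuous decreasing map $\theta_3(0)\mapsto-\theta_3(\varepsilon/2)$ has a fixed point, which yields a periodic solution. Its translates by $2\pi\mathbb Z$ trap all other solutions.

\emph{Conditions 1.1) and 1.2).} Since $m=1$, we have $\bar f=f_0$. Take
$$
V=y^2e^{2K\psi},\qquad\psi=-\cos\theta_1-\cos\theta_2-\cos\theta_3.
$$
Then $e^{-6K}y^2\le V\le e^{6K}y^2$ and
$$
L_{f_0}\psi=-\sin^2\theta_1-\sum_{k=1}^2(1-\sin\theta_k)\sin^2\theta_{k+1}\le-\sin^2\theta_1.
$$
Hence $L_{\bar f}V\le-2V\le-2e^{-6K}y^2$.

\emph{Instability.} Given $\varepsilon\in(0,a)$, choose any $z(0)$ with $\kappa=\varepsilon$. By~\eqref{ex},
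$$
|\theta_3(j\varepsilon+s\varepsilon)-\theta_3(j\varepsilon)-\sin2\pi s|\le\varepsilon,\qquad s\in[0,1],\ j=0,1,\dots
$$
As $\sin^2$ is $1$-Lipschitz, the mean of $\sin^2\theta_3$ over each of these periods is at least $2a-\varepsilon>a$. Write $\langle h\rangle=\liminf_{t\to\infty}t^{-1}\int_0^th$. The Cauchy--Schwarz inequality and the equations for the bounded functions $\theta_1,\theta_2$ give
$$
\langle\sin^2\theta_k\rangle^{1/2}\ge\langle\sin\theta_k\rangle=\langle\sin^2\theta_{k+1}\rangle,\qquad k=1,2.
$$
Therefore $\langle\sin^2\theta_1\rangle\ge a^4$, and for $y(0)\ne0$ we obtain
$$
\liminf_{t\to\infty}t^{-1}\ln|y(t)|\ge Ka^4-1=1.\qquad\square
$$

\section{Conclusions}

The practical partial stability theorem of~\cite{GZ19}, with the uniformity condition~1.3) made explicit, follows from one integration by parts over the period preceding a first contact with a barrier. The argument needs only a $C^1$ Lyapunov function and gives estimate~\eqref{barrier} at all times. Condition~1.3) holds automatically when the Lyapunov function depends only on the stabilized variables. In general it cannot be dropped, even for analytic systems defined on the whole space.

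\appendix
\section{Proof of Theorem~\ref{main}}

Decreasing $\eta$ only strengthens~\eqref{barrier}, so assume that $c=\alpha_2(\delta)+\eta<\alpha_1(d)$. Choose $r>0$ with $\alpha_2(r)<\eta$, and put $\lambda=\alpha_3(r)/2$. The barrier $\beta$ is $\lambda$-Lipschitz, and $\eta\le\beta\le c$. By~1.1), the $y$-projection of $\Omega_c$ lies in a compact ball in $D_1$, so the functions in~A1.2) are bounded on $\Omega_c$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They depend only on these bounds, on~1.3), on the $w_i$ and on $\lambda$, and not on the solution or the times considered.

Suppose that~\eqref{barrier} fails along a solution, and let $\tau>t_0$ be the first time at which $V(x(\tau))=\beta(\tau)$. Then $x(t)\in\Omega_c$ on $[t_0,\tau]$.

\medskip\noindent
\emph{Step 1: the last period.} Wherever a function $h$ is of class $C^1$,
\begin{equation}\label{chain}
\frac d{dt}h(x(t))=L_{f_0}h+\sum_{j=1}^mu_jL_{f_j}h.
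\end{equation}
If these Lie derivatives are bounded, $h(x(t))$ changes by $O(\sqrt\varepsilon)$ in a time at most $\varepsilon$. This applies to $h=V$ on $[t_0,\tau]$. The gap $\beta-V$ equals $\eta$ at $t_0$ and $0$ at $\tau$, and $V(x(\tau))\ge\eta>\alpha_2(r)$. Hence, for small $\varepsilon$, we have $s:=\tau-\varepsilon>t_0$ and $V(x(t))>\alpha_2(r)$ on $[s,\tau]$. By~1.1),
\begin{equation}\label{away}
\|y(t)-y^*\|>r\quad\text{for }t\in[s,\tau].
\end{equation}
So this arc avoids $D^*$, and~\eqref{chain} applies on it to $h=f_i$ and $h=L_{f_j}f_i$. By~A1.2), these functions also change by $O(\sqrt\varepsilon)$ on $[s,\tau]$.

\medskip\noindent
\emph{Step 2: integration by parts.} The functions $U_i(t)=\int_s^tu_i$ are $O(\sqrt\varepsilon)$ and vanish at $s$ and $\tau$. Integrating $u_if_i$ by parts and using~\eqref{chain}, we get
\begin{equation}\label{parts}
x(\tau)-x(s)=\int_s^\tau\Big(f_0-\sum_{i=1}^mU_iL_{f_0}f_i-\sum_{i,j=1}^mU_iu_jL_{f_j}f_i\Big)dt.
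\end{equation}
We have $\int_s^\tau U_iu_j\,dt=\varepsilon\nu_{ij}$, because $U_i$ differs by a constant from the periodic function $\int_0^tu_i$, and $u_j$ has zero mean. Integrating $(U_iU_j)'$ over $[s,\tau]$ shows that $\nu_{ij}=-\nu_{ji}$, so $\bar f=f_0-\sum_{i,j}\nu_{ij}L_{f_j}f_i$.

The middle term of the integrand in~\eqref{parts} is $O(\sqrt\varepsilon)$. By Step~1 and $U_iu_j=O(1)$, so is the error made by replacing $f_0$ and $L_{f_j}f_i$ with their values at $x(s)$. Thus
\begin{equation}\label{step}
x(\tau)-x(s)=\varepsilon\bar f(x(s))+O(\varepsilon^{3/2}).
\end{equation}

\medskip\noindent
\emph{Step 3: the contradiction.} The increment~\eqref{step} is $O(\varepsilon)$, so 1.3), 1.2) and~\eqref{away} give
$$
V(x(\tau))-V(x(s))=\varepsilon L_{\bar f}V(x(s))+o(\varepsilon)\le-2\lambda\varepsilon+o(\varepsilon).
$$
But $\tau$ is the first contact time, so
$$
V(x(\tau))-V(x(s))>\beta(\tau)-\beta(s)\ge-\lambda\varepsilon.
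$$
These inequalities are incompatible for all $\varepsilon$ below some $\bar\varepsilon>0$ that is independent of $t_0$ and of the solution. For such $\varepsilon$, estimate~\eqref{barrier} holds as long as the solution exists.

\medskip\noindent
\emph{Step 4: consequences of~\eqref{barrier}.} The solution stays in $\Omega_c$. If its maximal interval were bounded, it would stay in a compact subset of $D$ by~A1.3), and so could be continued. Hence it exists for all $t\ge t_0$.

Given $\rho>0$, take $\eta=\alpha_1(\rho)/2$ and the corresponding $\lambda,\bar\varepsilon$. Put $T=\alpha_2(\delta)/\lambda$, and choose $\delta'\in(0,\delta]$ with $\alpha_2(\delta')\le\eta$. If $\|y(t_0)-y^*\|<\delta'$ or $t\ge t_0+T$, then~\eqref{barrier} gives $V(x(t))<2\eta=\alpha_1(\rho)$, and so $\|y(t)-y^*\|<\rho$ by~1.1). This proves both stability and attractivity. $\square$

\end{document}
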